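# A SHORT PROOF OF POLAK'S CONVERGENCE THEOREM FOR ADAPTIVE ALGORITHM MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When the steps of an optimization algorithm can be computed only approximately, one needs a rule for choosing their accuracy. In the adaptive models of Polak [1], a step computed with tolerance $\varepsilon$ is accepted if it lowers the cost by at least $\alpha\varepsilon$; otherwise the tolerance is reduced. The main theorem of that paper, [1, Theorem 3.3], asserts that four such models are convergent. It assumes that the cost is continuous or bounded below, and that sufficiently accurate steps give a uniform decrease near each non-solution. We shall give one short proof for all four models, in the following setting.

**1.1. Abstract Problem:** Let $T$ be a closed subset of a Banach space. Find a point of a specified *solution set* $S\subset T$. □

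**1.2. Definition:** An algorithm for (1.1) is *convergent* if each finite sequence it constructs ends in $S$, and no infinite sequence it constructs has an accumulation point outside $S$. □

Neighborhoods are relative to $T$, and set-valued maps have nonempty values. Throughout, we make the following assumption on the cost $c:T\to\mathbb R$. It holds whenever $c$ is continuous or bounded below.

**1.3. Assumption:** Each point of $T\setminus S$ has a neighborhood on which $c$ is bounded below. □

The proof in [1] is written for one of the four models. It first treats sequences that become constant. For the others, it extracts a subsequence, bounds the accepted tolerances from below near its limit, telescopes between members of the subsequence, and contradicts the convergence of their costs. The lower bound comes from resetting the tolerance after each accepted step. The two models without a reset need an additional argument, since their tolerance may already be small when the iterates approach the point in question.

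The closest later arguments that I know count successful and unsuccessful steps in direct search. They are due to Vicente [6] and, in a very brief form, to Konečný and Richtárik [7]. They use a smooth cost, and a step size that either never increases or increases by a bounded factor. A reset obeys neither restriction.

Our proof rewrites the descent hypothesis as the single local inequality

$$\max\{\text{decrease in cost},\ \alpha\varepsilon\}\ \ge\ \eta>0 .$$

The acceptance test compares exactly these two numbers, so its outcome tells us which one is at least $\eta$. We therefore need no subsequence, no limit of the costs, and no lower bound on the accepted tolerances. The tolerance chosen after an acceptance plays no part, which is why one argument covers all the models.

The models and the descent hypothesis are Polak's [1], [2], and counting fixed decreases of a cost that is bounded below is standard. I recall Assumption (1.3) from Tishyadhigama, Polak and Klessig [5]. What is offered here is the reduction of the proof to the inequality above. Related models appear in [3] and [4], whose proofs I have not been able to consult for comparison.

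The main proof is in Section 3 and does not depend on Section 2. Sections 2 and 4 prove the remaining convergence theorems of [1].

## 2. CONCEPTUAL ALGORITHMS

We begin with exact steps, where only the standard count is needed.

**2.1. Algorithm Model:** ($A:T\to2^T$.)

0. Choose $z_0\in T$ and put $i=0$.
1. Choose $z_{i+1}\in A(z_i)$.
2. Stop if $z_{i+1}\in S$. If not, increase $i$ by one and go to 1. □

**2.2. Theorem** [2], [1, Theorem 2.1]: Let (1.3) hold. Suppose that each $z\in T\setminus S$ has a neighborhood $U$ and a $\delta>0$ such that $c(x)-c(y)\ge\delta$ whenever $x\in U$ and $y\in A(x)$. Then (2.1) is convergent.

**Proof:** A finite sequence ends in $S$. In an infinite one, $z_1,z_2,\ldots$ lie outside $S$, so their costs decrease. Given $z\in T\setminus S$, shrink $U$ so that $c$ has a lower bound $m$ on it. If $z_i$ is the $k$-th of $z_1,z_2,\ldots$ to lie in $U$, then

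$$m\le c(z_i)\le c(z_1)-(k-1)\delta .$$

This bounds $k$, so $z$ is not an accumulation point. □

## 3. ADAPTIVE MODELS

Let $\bar A(\varepsilon,x)\subset T$ be the set of possible results of a step from $x$ computed with tolerance $\varepsilon$. In the next model, the index counts all trials, accepted or not.

**3.1. Algorithm Model:** ($\alpha>0$, $0<\beta<1$, $\varepsilon_0>0$.)

0. Choose $z_0\in T$ and put $i=0$.
1. Choose $y_i\in\bar A(\varepsilon_i,z_i)$ and put $d_i=c(z_i)-c(y_i)$.
2. If $d_i\ge\alpha\varepsilon_i$, *accept*: put $z_{i+1}=y_i$ and choose any $\varepsilon_{i+1}>0$. Otherwise *reject*: put $z_{i+1}=z_i$ and $\varepsilon_{i+1}=\beta\varepsilon_i$.
3. Increase $i$ by one and go to 1. □

Polak's four models arise as follows. Taking $\varepsilon_{i+1}=\varepsilon_0$ at each acceptance gives [1, Model 3.2], and taking $\varepsilon_{i+1}=\varepsilon_i$ gives its time varying version. The other two, [1, Model 3.1] and its time varying version, make the same trials as these.† However, they do not record the repetitions caused by rejections, and they stop at a rejection for which $z_i\in S$ and $\varepsilon_i$ is at most a preset threshold.

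† In the text of [1] available to me, the test in Model 3.1 reads $c(y)-c(z_i)\le\alpha\varepsilon$. The right side must be $-\alpha\varepsilon$, as in [1, Model 3.2]. Otherwise the theorem fails for $T=\{0,1\}$, $S=\{0\}$, $c(z)=z$ and $z_0=1$, with $\bar A(\varepsilon,z)=\{z\}$ for $\varepsilon\ge\varepsilon_0$ and $\bar A(\varepsilon,z)=\{0\}$ for $\varepsilon<\varepsilon_0$.

**3.2. Theorem** (cf. [1, Theorem 3.3]): Let (1.3) hold. Suppose that each $z\in T\setminus S$ has a neighborhood $U$ and numbers $\delta,\gamma>0$ such that

$$c(x)-c(y)\ge\delta\quad\text{whenever } x\in U,\ \ 0<\varepsilon\le\gamma,\ \ y\in\bar A(\varepsilon,x). \tag{3.3}$$

Then (3.1) is convergent, and so is each of Polak's four models.

**Proof:** Given $z\in T\setminus S$, shrink $U$ so that $c$ has a lower bound $m$ on it, and put $\eta=\min\{\delta,\alpha\gamma\}$. If $z_i\in U$, then by (3.3) either $d_i\ge\delta$ or $\varepsilon_i>\gamma$. Hence

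$$\max\{d_i,\ \alpha\varepsilon_i\}\ge\eta\quad\text{whenever } z_i\in U. \tag{3.4}$$

At an acceptance, this maximum is $d_i$. Since the cost never increases, the $k$-th acceptance with $z_i\in U$ satisfies $m\le c(z_i)\le c(z_0)-(k-1)\eta$. So there are only finitely many such acceptances.

At a rejection, the maximum is $\alpha\varepsilon_i$. If $z_i\in U$ at an index beyond all those acceptances, then every trial from $i$ on is a rejection at the same point. This gives $\alpha\beta^j\varepsilon_i\ge\eta$ for all $j\ge0$, which is impossible. Thus $z$ is not an accumulation point, and (3.1) is convergent.

It remains to account for the two models with a stopping rule. If they stop, they do so in $S$. If not, they record a sequence of (3.1) with its repetitions deleted. This creates no new accumulation point, and it leaves a finite sequence only when $z_i$ is eventually constant. That constant is then an accumulation point of $\{z_i\}$, and so lies in $S$. □

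**Comment:** Nothing is lost in passing to the maximum. If $\max\{c(x)-c(y),\alpha\varepsilon\}\ge\eta$ for all $x\in U$, $\varepsilon>0$ and $y\in\bar A(\varepsilon,x)$, then (3.3) holds with $\delta=\eta$ and $\gamma=\eta/(2\alpha)$.

The time varying models were proposed in [1] to save repeated reductions of the tolerance. The same proof gives bounds that reflect this saving.

**3.5. Corollary:** Suppose that a run of (3.1) satisfies (3.4) for some set $U\subset T$ and some $\eta>0$, and that $c\ge m$ on $U\cup\{z_0\}$. Let $N=1+\lfloor(c(z_0)-m)/\eta\rfloor$, and let $M$ be the number of integers $j\ge0$ with $\alpha\beta^j\varepsilon_0\ge\eta$. Then the number of indices with $z_i\in U$ is at most

(a) $N(1+M)$, if every acceptance resets the tolerance to $\varepsilon_0$;

(b) $N+M$, if every acceptance leaves the tolerance unchanged.

**Proof:** As above, at most $N$ acceptances occur in $U$, and each rejection in $U$ has $\alpha\varepsilon_i\ge\eta$. In case (a), each maximal string of consecutive rejections uses the tolerances $\varepsilon_0,\beta\varepsilon_0,\ldots$ in order. A string in $U$ therefore has length at most $M$ and is followed by an acceptance in $U$. In case (b), the rejections of the entire run use these tolerances in order, so at most $M$ of them occur in $U$. □

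To illustrate how (3.4) can be checked directly, we use a familiar estimate for the gradient method with errors.

**3.6. Example:** Let $T=\mathbb R^n$, and let $c\ge m$ have an $L$-Lipschitz gradient, with $L>0$. Take $\alpha=1/(2L)$ and

$$\bar A(\varepsilon,x)=\{x-g/L\ :\ \|g-\nabla c(x)\|^2\le\varepsilon\}.$$

Write $y_i=z_i-g_i/L$. The inequality $c(x+h)\le c(x)+\langle\nabla c(x),h\rangle+\frac L2\|h\|^2$ gives

$$d_i\ \ge\ \frac{\|\nabla c(z_i)\|^2-\|g_i-\nabla c(z_i)\|^2}{2L}\ \ge\ \frac{\|\nabla c(z_i)\|^2}{2L}-\alpha\varepsilon_i .$$

Thus, for each $\tau>0$, (3.4) holds on $U=\{x:\|\nabla c(x)\|\ge\tau\}$ with $\eta=\tau^2/(4L)$. If acceptances leave the tolerance unchanged, at most $1+4L(c(z_0)-m)/\tau^2+M$ trials are made in this set, where $M=O(\log(1/\tau))$ as $\tau\to0$. □

## 4. OPEN LOOP MODELS

Now let $\tilde A(j,x)\subset T$ be the set of possible results of a step from $x$ at precision level $j\in\mathbb N=\{0,1,\ldots\}$. A *truncation function* is a map $t:\mathbb N\to\mathbb N$ with $t(i)>i$ for all $i$. Since the precision is forced to grow, the count of Section 2 suffices.

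**4.1. Algorithm Model:** ($t_1,t_2$ are truncation functions.)

0. Choose $z_0\in T$, and put $i=0$ and $j_0=t_1(0)$.
1. Choose $y_i\in\tilde A(j_i,z_i)$.
2. If $c(y_i)<c(z_i)$, put $z_{i+1}=y_i$ and $j_{i+1}=t_1(i+1)$. Otherwise put $z_{i+1}=z_i$ and $j_{i+1}=t_2(j_i)$.
3. Increase $i$ by one and go to 1. □

**4.2. Algorithm Model:** ($t$ is a truncation function.)

0. Choose $z_0\in T$ and put $i=0$.
1. Put $j_i=t(i)$, choose $y_i\in\tilde A(j_i,z_i)$, and put $z_{i+1}=y_i$.
2. Stop if $y_i\in S$. If not, increase $i$ by one and go to 1. □

**4.3. Theorem** [1, Theorems 4.3 and 4.7]: Let (1.3) hold. Suppose that each $z\in T\setminus S$ has a neighborhood $U$, a $\delta>0$ and a $p\in\mathbb N$ such that $c(x)-c(y)\ge\delta$ whenever $x\in U$, $j\ge p$ and $y\in\tilde A(j,x)$. Then (4.1) is convergent. Moreover, if (4.2) constructs an infinite sequence with nonincreasing costs, all its accumulation points lie in $S$.

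**Proof:** In both cases the costs are nonincreasing and $j_i>i$; for (4.1), the latter follows by induction. Given $z\in T\setminus S$, shrink $U$ so that $c$ has a lower bound $m$ on it. At each index $i\ge p$ with $z_i\in U$, we have $c(z_i)-c(y_i)\ge\delta$, and so $z_{i+1}=y_i$. The $k$-th such index therefore satisfies $m\le c(z_i)\le c(z_0)-(k-1)\delta$. This bounds $k$, so $z$ is not an accumulation point. □

## 5. CONCLUSION

Under Polak's descent hypothesis, a trial near a non-solution either lowers the cost by a fixed amount or is rejected at a tolerance bounded away from zero. With the cost locally bounded below, the first can happen only finitely often, and the second cannot happen indefinitely at one point. This proves the convergence of all four adaptive models. It also shows that a designer may choose the tolerance freely after each accepted step without having to prove convergence again.
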